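\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Nearly Matching Upper and Lower Bounds for\\ Approximating Wasserstein Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein discriminant analysis (WDA) replaces the scatter matrices of Fisher's linear discriminant analysis (LDA) by regularized transport costs. In this paper we study how close to the global maximum of WDA an efficient algorithm can come, when the number of classes and the subspace dimension are part of the input. The answer depends on $\tau=\lambda D^2$, where $\lambda$ is the regularization parameter and $D$ is the largest class diameter. If $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time approximation ratio is $e^{\tau}$ up to polynomial factors in $\tau$, as $\tau\to\infty$. This rate is attained by the LDA projection, which needs no transport computation. If the Small-Set Expansion Hypothesis also holds, the best ratio is $1+\tau/2+O(\tau^2)$ as $\tau\to0$, and it is exactly $(1+e^\tau)/2$ for classes of at most two points. For two classes of $n$ points, the ratio $e^{(1/2-\epsilon)\tau}$ is NP-hard to attain already for $\tau=O(\epsilon^{-1}\log n)$.
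\end{abstract}

\section{Introduction}
Supervised linear dimensionality reduction looks for a subspace in which labeled classes are well separated. In its trace ratio form, linear discriminant analysis (LDA) measures separation by averaging squared distances over all pairs of points, and its global maximizer can be computed efficiently \cite{NBS}.

Wasserstein discriminant analysis (WDA) \cite{FCCR} weights the pairs by entropic optimal transport (OT) plans \cite{Cuturi}. It equals LDA when the regularization parameter $\lambda$ is zero, and it becomes more local as $\lambda$ grows. Roh, Bai and Li \cite{RBL} proposed a bi-level nonlinear eigenvector algorithm, WDA-nepv, for this problem. Under a monotonicity assumption, they proved that its objective values converge. Their experiments show that WDA-nepv and its predecessors can all stop short of the global maximum, and they discuss restarts and other initial projections. This raises the question of how much can be guaranteed by a better initialization, or by any better algorithm.

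\paragraph{Related work.}
The other algorithms for WDA are a gradient method \cite{FCCR} and a self-consistent field iteration for a ratio trace model \cite{LCCL}. First-order convergence for a related Fisher ratio is proved in \cite{LL}. We know of no earlier approximation guarantee or hardness theorem for the WDA objective. The closest result is due to Wang, Boedihardjo and Xie \cite{WBX}. They show that the max--min problem behind the kernel max-sliced Wasserstein distance is NP-hard to solve exactly. That problem has no regularization and no denominator.

For the transport objective that includes the entropy term, the value between two measures is at least the average of the two self-values \cite{Feydy}. WDA uses only the transport cost, so we need a separate comparison. General stability bounds for Sinkhorn potentials such as \cite{DDD} have constants exponential in $\lambda$, which is too large for our purpose.

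Our reductions use some standard devices: the list decoding of Label Cover familiar from Min-Rep \cite{Kortsarz}, and the encoding of exact covers by linear equations \cite{ABSS}. Small-set expansion \cite{RS} has been used before to show that concentrated vectors are hard to find, for the $2\to4$ norm \cite{BBHKSZ} and for sparse principal components \cite{CPR}.

\paragraph{Contributions.}
Let $D$ be the largest diameter of a class, and put
\[
\rho(\tau):=\frac{1+e^\tau}{2}.
\]
We prove the following for instances with $\lambda D^2\le\tau$ and positive definite within-class scatter.
\begin{itemize}
\item The LDA projection is within a factor $\kappa(\tau)\rho(\tau)$ of the WDA maximum. Here $\kappa(\tau)=O((1+\tau)^5)$, and $\kappa(\tau)=1+O(\tau^2)$ as $\tau\to0$. For classes of at most two points the factor is $\rho(\tau)$ (Theorem~\ref{thm:lda}).
\item For each fixed $\tau\ge2$, the factor $e^\tau\tau^{-c_0}$ is NP-hard to attain, where $c_0$ is an absolute constant (Theorem~\ref{thm:np}).
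\item Under the Small-Set Expansion Hypothesis, for each fixed $\tau>0$, every factor below $\rho(\tau)$ is NP-hard to attain, even for classes of two points (Theorem~\ref{thm:sse}).
\item For two classes of $n$ points, the factor $e^{(1/2-\epsilon)\tau}$ is NP-hard to attain when $20\epsilon^{-1}\log n\le\tau\le n^{O(1)}$ (Theorem~\ref{thm:two}).
\end{itemize}
These are worst-case statements about the objective value. The subspace dimension grows with the input in all three lower bounds, and so does the number of classes in the first two.

\paragraph{Paper outline.}
Section~\ref{sec:dist} proves two dimension-free inequalities for regularized Wasserstein distances. Section~\ref{sec:wda} derives the guarantee for LDA. Section~\ref{sec:exist} states the hard problems from which we reduce, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:end} concludes.

\paragraph{Notation.}
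We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or its operator norm. The indicator vector of a set $S$ is $\one_S$. The letters $\mu,\nu$ denote finitely supported probability measures. The translate of $\mu$ with mean zero is $\mu^\circ$, and its covariance matrix is $\Sigma_\mu$.

\paragraph{Acronyms.}
Linear discriminant analysis (LDA); optimal transport (OT); Small-Set Expansion Hypothesis (SSEH); Wasserstein discriminant analysis (WDA).

\section{Regularized Wasserstein Distances}\label{sec:dist}
We first bound how far regularized transport can shrink an intra-class distance. We then show that an inter-class distance cannot be much smaller than the two intra-class distances.

\paragraph{Structure of the OT plan.}
For $\lambda\ge0$, the OT plan $T$ is the unique coupling of $\mu$ and $\nu$ whose density with respect to $\mu\otimes\nu$ has the form
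\[
t(x,y)=u(x)v(y)e^{-\lambda M(x,y)},\qquad M(x,y):=\|x-y\|^2,
\]
with $u,v>0$ \cite{Sinkhorn,Cuturi}. The regularized Wasserstein distance is $W_\lambda(\mu,\nu):=\int M\,dT$. Translating a measure changes $M$ by a function of the form $a(x)+b(y)$, and so does not change the transport weights. Hence
\begin{equation}\label{eq:center}
W_\lambda(\mu,\nu)=\Big\|\int x\,d\mu-\int y\,d\nu\Big\|^2+W_\lambda(\mu^\circ,\nu^\circ),
\qquad W_0(\mu^\circ,\nu^\circ)=\tr\Sigma_\mu+\tr\Sigma_\nu .
\end{equation}
We extend $v$ to the whole space by requiring $\int t(x,y)\,d\mu(x)=1$ for every $y$. The next lemma collects standard facts; see \cite{Luise} for differentiation of $W_\lambda$.

\begin{lemma}\label{lem:basic}
Suppose that $\supp\mu$ and $\supp\nu$ each have diameter at most $1$. Let $x,x'\in\supp\mu$.
\begin{enumerate}[label=(\alph*)]
\item $\frac{d}{d\lambda}W_\lambda(\mu,\nu)=-\min_{a,b}\int\big(M(x,y)-a(x)-b(y)\big)^2dT$. In particular, $W_\lambda\le W_0$.
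\item $t(x,y)\le e^{2\lambda\|y-y'\|}\,t(x,y')$ for all $y,y'$.
\item If $y\in\supp\nu$, then $t(x,y)\le e^{2\lambda\|x-x'\|}\,t(x',y)$ and $e^{-2\lambda}\le t(x,y)\le e^{2\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The plan is smooth in $\lambda$ by the implicit function theorem. Its derivative is $-(M-a-b)T$, where $a=\partial_\lambda\log u$ and $b=\partial_\lambda\log v$. This derivative has zero marginals. Those conditions are the normal equations of the least squares problem in (a), and they give $\int M(M-a-b)\,dT=\int(M-a-b)^2dT$.

For (b) and (c), integrate the identity
\[
t(x,y)\,t(x',y')=e^{2\lambda(x-x')^T(y-y')}\,t(x,y')\,t(x',y)
\]
against $d\mu(x')$, against $d\nu(y')$, or against both.
\end{proof}

\begin{example}
For a vector $a$, let the \emph{pair} $\langle a\rangle$ be the uniform measure on $\{a/2,-a/2\}$. The plan between $\langle a\rangle$ and $\langle b\rangle$ gives the two matchings weights proportional to $e^{\pm\lambda a^Tb/2}$. Therefore
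\begin{equation}\label{eq:pair}
W_\lambda(\langle a\rangle,\langle b\rangle)=\frac{\|a\|^2+\|b\|^2}{4}-\frac{a^Tb}{2}\tanh\frac{\lambda a^Tb}{2},
\qquad
W_\lambda(\langle a\rangle,\langle a\rangle)=\frac{\|a\|^2}{1+e^{\lambda\|a\|^2}} .
\end{equation}
\end{example}

\paragraph{Shrinkage of intra-class distances.}
Among all measures of diameter at most $1$, a pair of length $1$ shrinks the most.

\begin{theorem}\label{thm:shrink}
If $\supp\mu$ has diameter at most $1$, then $W_\tau(\mu,\mu)\ge W_0(\mu,\mu)/\rho(\tau)$ for all $\tau\ge0$. Equality holds for $\mu=\langle a\rangle$ with $\|a\|=1$.
\end{theorem}
\begin{proof}
We may assume that $\mu$ has mean zero and is not a point mass. Write $W_\lambda=W_\lambda(\mu,\mu)$ and $r=W_\lambda/W_0\in(0,1]$. The function $h(x,y)=(\|x\|+\|y\|)/2$ satisfies $2h\ge\sqrt M$ and $\int h^2dT\le\tr\Sigma_\mu=W_0/2$. Since $M\le1$,
\[
M^2-2rMh\le M^{3/2}(\sqrt M-r)\le(1-r)M .
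\]
Taking $a+b=rh$ in Lemma~\ref{lem:basic}(a) gives
\[
-r'W_0\le\int(M-rh)^2dT\le(1-r)rW_0+\tfrac12r^2W_0 .
\]
Thus $(1/r-1/2)'\le1/r-1/2$. As $r(0)=1$, we get $1/r(\tau)\le(1+e^\tau)/2$. The equality case is \eqref{eq:pair}.
\end{proof}

\paragraph{Stability of symmetric matrix balancing.}
Fix $\tau>0$, and put
\[
K(x,x'):=e^{-\tau\|x-x'\|^2},\qquad\Lambda:=\tau+3,\qquad\eta:=\frac1{2\Lambda+1}.
\]
For a function $w\ge0$ on $\supp\mu$, let $(Kw)(x)=\int K(x,x')w(x')\,d\mu(x')$ and
\[
J(w):=\iint w(x)w(x')K(x,x')\|x-x'\|^2\,d\mu(x)\,d\mu(x').
\]
If the row sums $w\cdot Kw$ all equal $1$, then $J(w)=W_\tau(\mu,\mu)$. The next lemma allows a small error in every row and a large error in a few rows.

\begin{lemma}\label{lem:stab}
Suppose that $\supp\mu$ has diameter at most $1$. Let $w\ge0$ and $m=w\cdot Kw$. Then
\[
W_\tau(\mu,\mu)\le e\Big(J(w)+4\Lambda\int\big(|1-m|-\eta/2\big)_+d\mu\Big).
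\]
\end{lemma}
\begin{proof}
By continuity we may assume $w>0$. For $s\in[0,1]$, put $m_s=(1-s)m+s$. By Sinkhorn's theorem \cite{Sinkhorn} and the symmetry of $K$, there is a unique $w_s>0$ with $w_s\cdot Kw_s=m_s$. Thus $w_0=w$ and $J(w_1)=W_\tau(\mu,\mu)$. Define the stochastic matrix
\[
Q(x,x')=\frac{K(x,x')\,w_s(x')\,\mu(x')}{(Kw_s)(x)} .
\]
It is self-adjoint in $L^2(\pi)$, where $\pi$ is the probability measure proportional to $m_s\mu$. Its eigenvalues lie in $[0,1]$, because the Gaussian kernel is positive semidefinite.

We claim that
\begin{equation}\label{eq:res}
\|(I+Q)^{-1}\|_\infty\le\Lambda .
\end{equation}
Since $e^{-\tau}\le K\le1$, we have $Kw_s\ge e^{-\tau}\int w_s\,d\mu$ and $\int m_s\,d\mu\le(\int w_s\,d\mu)^2$. Hence
\[
\frac{Q(x,x')}{\pi(x')}=\frac{K(x,x')\int m_s\,d\mu}{(Kw_s)(x)\,(Kw_s)(x')}\le e^{2\tau},
\qquad\text{so}\qquad\|Qh\|_\infty\le e^\tau\|h\|_{L^2(\pi)} .
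\]
Let $N=\lceil2\tau\rceil$, and let $Z$ be binomial with parameters $N$ and $1/2$. The identity $\EE(-\xi)^Z=((1-\xi)/2)^N$ gives Euler's summation formula
\[
\frac1{1+\xi}=q(\xi)+r(\xi),\qquad
q(\xi)=\sum_{j<N}\Pr(Z>j)(-\xi)^j,\qquad r(\xi)=\frac{((1-\xi)/2)^N}{1+\xi}.
\]
Here $\|q(Q)\|_\infty\le\EE Z=N/2$, and $r(Q)$ has norm at most $2^{-N}$ on $L^2(\pi)$. So $(I+Q)^{-1}=I-Qq(Q)-Qr(Q)$ has $\infty$-norm at most $1+N/2+e^\tau2^{-N}\le\Lambda$. This proves \eqref{eq:res}.

The Jacobian of $\log w\mapsto\log(w\cdot Kw)$ at $w_s$ is $I+Q$. Hence $w_s$ is smooth in $s$, and
\[
\frac{d}{ds}J(w_s)=2\int c\cdot(I+Q)^{-1}\Big(\frac{1-m}{m_s}\Big)\,m_s\,d\mu,
\qquad c(x):=\sum_{x'}Q(x,x')\|x-x'\|^2 .
\]
Note that $0\le c\le1$ and $\int c\,m_s\,d\mu=J(w_s)$. Write $1-m=h_1+h_2$, where $h_1$ is the restriction of $1-m$ to the set $\{|1-m|\le\eta\}$. Then $|h_1/m_s|\le\eta/(1-\eta)=1/(2\Lambda)$, so by \eqref{eq:res} the part $h_1$ contributes at most $J(w_s)$. By self-adjointness, the part $h_2$ contributes
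\[
2\int h_2\,(I+Q)^{-1}c\,d\mu\le2\Lambda\int|h_2|\,d\mu\le4\Lambda\int\big(|1-m|-\eta/2\big)_+d\mu .
\]
Gr\"onwall's inequality on $[0,1]$ completes the proof.
\end{proof}

\paragraph{Inter-class versus intra-class distances.}
With the convention $1/0=\infty$, define
\begin{equation}\label{eq:kappa}
\kappa(\tau):=\min\Big\{12000(\tau+3)^5,\ \frac1{\big(1-(e^{2\tau}-1)(\rho(\tau)-1)\big)_+}\Big\}.
\end{equation}
Then $\kappa(\tau)\ge1$, and $\kappa(\tau)=1+O(\tau^2)$ as $\tau\to0$.

\begin{theorem}\label{thm:compare}
Let $\tau>0$. Suppose that $\mu$ and $\nu$ have mean zero and supports of diameter at most $1$. Then
\[
\overline W:=\tfrac12\big(W_\tau(\mu,\mu)+W_\tau(\nu,\nu)\big)\le\kappa(\tau)\,W_\tau(\mu,\nu).
\]
If $\mu$ and $\nu$ are pairs, possibly of length zero, then $\kappa(\tau)$ can be replaced by $1$.
\end{theorem}
\begin{proof}
Let $W=W_\tau(\mu,\nu)$, with plan $T$ and density $t$.

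\emph{The first bound in \eqref{eq:kappa}.} We build an approximate symmetric balancing from $t$. Let $\delta=\eta/(8\tau)$. Let $g(x)$ be the conditional probability under $T$, given $x$, that $\|x-y\|\le\delta$. Put $w=g\sqrt{uv}$ on $\supp\mu$, using the extension of $v$. Then
\begin{equation}\label{eq:sym}
w(x)w(x')K(x,x')=g(x)g(x')\sqrt{t(x,x')\,t(x',x)}\le\tfrac12\big(g(x')t(x,x')+g(x)t(x',x)\big).
\end{equation}
By Lemma~\ref{lem:basic}(b), every function $\phi\ge0$ satisfies
\begin{equation}\label{eq:move}
\int\phi(x')g(x')t(x,x')\,d\mu(x')\le e^{2\tau\delta}\int\phi(x')\,t(x,y)\,dT(x',y).
\end{equation}
Let $\Omega$ be the probability measure $t(x,y)\,d\mu(x)\,dT(x',y)$ on triples. Under $\Omega$, both $(x,y)$ and $(x',y)$ have law $T$. Take $\phi=1$ and then $\phi(x')=\|x-x'\|^2$ in \eqref{eq:move}. Together with \eqref{eq:sym} and $\int t(x',x)\,d\mu(x')=1$, this gives
\[
m:=w\cdot Kw\le e^{\eta/4}\le1+\eta/2,\qquad
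J(w)\le e^{\eta/4}\int\|x-x'\|^2d\Omega\le4e^{\eta/4}W\le5W .
\]
To bound $m$ from below, suppose that $y\in\supp\nu$ is within $\delta$ of both $x$ and $x'$. Lemma~\ref{lem:basic}(b) and (c) give
\[
t(x,x')\ge e^{-2\tau\delta}t(x,y),\qquad t(x',x)\ge e^{-2\tau\delta}t(x',y)\ge e^{-6\tau\delta}t(x,y).
\]
Let $\gamma(x)$ be the conditional probability of this event under $\Omega$, given $x$. The equality in \eqref{eq:sym} yields
\[
m\ge e^{-4\tau\delta}g\gamma\ge1-\eta/2-(1-g)-(1-\gamma).
\]
By Markov's inequality, $\int(1-g)\,d\mu\le W/\delta^2$ and $\int(1-\gamma)\,d\mu\le2W/\delta^2$. Lemma~\ref{lem:stab} and $2\Lambda+1\le7\Lambda/3$ now give
\[
W_\tau(\mu,\mu)\le e\big(5+768\,\Lambda\tau^2(2\Lambda+1)^2\big)W\le12000\,\Lambda^5W .
\]
The same bound holds for $\nu$ by symmetry.

\emph{The second bound in \eqref{eq:kappa}.} At $\lambda=0$, the minimum in Lemma~\ref{lem:basic}(a) is $4\tr(\Sigma_\mu\Sigma_\nu)$. By Lemma~\ref{lem:basic}(c), the minimum at $\lambda$ is within a factor $e^{2\lambda}$ of this value. So $\Delta(\mu,\nu):=W_0(\mu,\nu)-W_\tau(\mu,\nu)$ satisfies
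\[
2(1-e^{-2\tau})\tr(\Sigma_\mu\Sigma_\nu)\le\Delta(\mu,\nu)\le2(e^{2\tau}-1)\tr(\Sigma_\mu\Sigma_\nu).
\]
Let $\overline\Delta=(\Delta(\mu,\mu)+\Delta(\nu,\nu))/2$. Since $2\tr(\Sigma_\mu\Sigma_\nu)\le\tr\Sigma_\mu^2+\tr\Sigma_\nu^2$, we get $\Delta(\mu,\nu)\le e^{2\tau}\overline\Delta$. Also $W_0(\mu,\nu)=\overline W+\overline\Delta$ by \eqref{eq:center}, and $\overline\Delta\le(\rho(\tau)-1)\overline W$ by Theorem~\ref{thm:shrink}. Hence
\[
W\ge\overline W-(e^{2\tau}-1)\overline\Delta\ge\big(1-(e^{2\tau}-1)(\rho(\tau)-1)\big)\overline W .
\]

\emph{Pairs.} Let $h(\xi)=\xi\tanh\xi$. By \eqref{eq:pair}, we must show that $2h(\tau a^Tb/2)\le h(\tau\|a\|^2/2)+h(\tau\|b\|^2/2)$. The function $h$ is even and increases on $[0,\infty)$. By Cauchy--Schwarz it suffices that $h(e^s)$ is convex in $s$. Its second derivative at $\xi=e^s$ is
\[
\frac{\xi\,(\sinh\xi\cosh\xi+3\xi-2\xi^2\tanh\xi)}{\cosh^2\xi}\ge\frac{\xi^2\,(4-2\xi+2\xi^2/3)}{\cosh^2\xi}>0,
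\]
where we used $\sinh\xi\cosh\xi\ge\xi+2\xi^3/3$.
\end{proof}

\section{Approximating Wasserstein Discriminant Analysis}\label{sec:wda}
This section defines the approximation problem and shows what LDA achieves.

\paragraph{Data setup.}
An instance consists of $C\ge2$ finite classes in $\RR^d$, a subspace dimension $p$, and a parameter $\lambda>0$. Let $\mu_c$ be the empirical measure of class $c$. We assume that the within-class scatter $\sum_c\Sigma_{\mu_c}$ is positive definite. The \emph{strength} of the instance is $\lambda D^2$, where $D$ is the largest class diameter.

\paragraph{The objective.}
For $P\in\RR^{d\times p}$ with $P^TP=I_p$, let $\mu_c^P$ be the image of $\mu_c$ under $P^T$. WDA \cite{FCCR,RBL} maximizes
\[
f_\lambda(P):=\frac{B_\lambda(P)}{H_\lambda(P)},\qquad
B_\lambda(P):=\sum_{c<c'}W_\lambda(\mu_c^P,\mu_{c'}^P),\qquad
H_\lambda(P):=\sum_cW_\lambda(\mu_c^P,\mu_c^P).
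\]
LDA maximizes $f_0$. These functions depend only on the range of $P$. Multiplying the data by $s$ and dividing $\lambda$ by $s^2$ changes neither $f_\lambda$ nor the strength.

Let $\bar x_c$ be the mean of class $c$, and put $\Gamma(P)=\sum_{c<c'}\|P^T(\bar x_c-\bar x_{c'})\|^2$. By \eqref{eq:center},
\begin{equation}\label{eq:split}
B_\lambda=\Gamma+\sum_{c<c'}W_\lambda\big((\mu_c^P)^\circ,(\mu_{c'}^P)^\circ\big),
\qquad B_0=\Gamma+\frac{C-1}2H_0 .
\end{equation}

\begin{theorem}\label{thm:lda}
On every instance of strength at most $\tau$, and for every $P$,
\begin{equation}\label{eq:sandwich}
f_0(P)/\kappa(\tau)\le f_\lambda(P)\le\rho(\tau)f_0(P).
\end{equation}
Consequently, every maximizer $P_{\rm LDA}$ of $f_0$ satisfies
\[
\max_Pf_\lambda(P)\le\kappa(\tau)\rho(\tau)\,f_\lambda(P_{\rm LDA}).
\]
If every class has at most two points, then $\kappa(\tau)$ can be replaced by $1$.
\end{theorem}
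\begin{proof}
Rescale so that $\lambda=\tau$ and $D\le1$. Projection does not increase diameters. By \eqref{eq:center}, Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:shrink}, we have $B_\tau\le B_0$ and $H_0/\rho\le H_\tau\le H_0$. This gives the upper bound in \eqref{eq:sandwich}. Theorem~\ref{thm:compare} and \eqref{eq:split} give
\[
f_\tau\ge\frac\Gamma{H_\tau}+\frac{C-1}{2\kappa}\ge\frac1\kappa\Big(\frac\Gamma{H_0}+\frac{C-1}2\Big)=\frac{f_0}\kappa .\qedhere
\]
\end{proof}

\begin{example}\label{ex:axes}
Take the classes $\langle e_1\rangle,\dots,\langle e_d\rangle$ along the coordinate axes, with $p=1$ and $\lambda=\tau$. Then $f_0$ is constant. By \eqref{eq:pair}, $f_\tau(e_1)=\rho(\tau)f_0$, while $f_\tau\le\rho(\tau/d)f_0$ in the direction $e_1+\dots+e_d$. So the factor $\rho(\tau)$ in Theorem~\ref{thm:lda} cannot be lowered. Here WDA favors a projection that either keeps a pair at full length or annihilates it. Our lower bounds exploit this preference.
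\end{example}

\paragraph{Approximation ratio.}
Algorithms receive rational data and return a rational basis of a $p$-dimensional subspace. An algorithm has \emph{ratio} $\alpha$ if the value of its output is always at least $\max f_\lambda/\alpha$. For rational $\tau>0$, let $\alpha^*(\tau)$ be the infimum of the ratios of deterministic polynomial-time algorithms on instances of strength at most $\tau$. Define $\alpha_2^*(\tau)$ in the same way for instances whose classes have at most two points.

LDA can be solved to any fixed relative accuracy in polynomial time. Indeed, if $S_b$ and $S_w$ are its scatter matrices, then $\max f_0$ is the number $q$ at which the $p$ largest eigenvalues of $S_b-qS_w$ sum to zero \cite{NBS}, and bisection applies. Theorem~\ref{thm:lda} therefore gives
\begin{equation}\label{eq:upper}
\alpha_2^*(\tau)\le\rho(\tau),\qquad\alpha_2^*(\tau)\le\alpha^*(\tau)\le\kappa(\tau)\rho(\tau).
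\end{equation}

\section{Existing Hardness Results}\label{sec:exist}
We reduce from three problems. The first two are known to be NP-hard, and the third is conjectured to be.

\paragraph{Label Cover.}
An instance is a regular graph $(V,E)$ with a set $A_e\subseteq[R]^2$ of admissible label pairs for each edge $e=(v,v')$. A labeling $\ell:V\to[R]$ satisfies $e$ if $(\ell(v),\ell(v'))\in A_e$.

\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{thm:lc}
There is an absolute constant $a$ with the following property. For every $\sigma\in(0,1/2]$ there is $R\le\sigma^{-a}$ for which it is NP-hard to distinguish these cases: (Yes) some labeling satisfies every edge; (No) every labeling satisfies at most $\sigma|E|$ edges.\footnote{The usual instances are bipartite and biregular, with degrees $d_1$ and $d_2$. To make them regular, replace each vertex of degree $d_i$ by $d_i$ copies, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction is unchanged.}
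\end{theorem}

\paragraph{Exact cover.}
An instance consists of subsets $S_1,\dots,S_h$ of a nonempty finite set $U$ and a number $h_0\in[h]$.

\begin{theorem}[\cite{BGLR,ABSS}]\label{thm:ec}
For every constant $g>1$, it is NP-hard to distinguish these cases: (Yes) some $h_0$ of the sets partition $U$; (No) every cover of $U$ uses more than $gh_0$ of the sets.
\end{theorem}

\paragraph{Small-set expansion.}
The following hypothesis of Raghavendra and Steurer \cite{RS,RST} is needed only for Theorem~\ref{thm:sse} and its consequences.

\begin{assumption}[SSEH]
For every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following problem is NP-hard. Given a regular graph on $V$ with normalized adjacency matrix $A$, distinguish these cases: (Yes) some set $S$ of size $\delta|V|$ has $\one_S^TA\one_S\ge(1-\eta)|S|$; (No) every set $S$ of size $\delta|V|$ has $\one_S^TA\one_S\le\eta|S|$.
\end{assumption}

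\section{Lower Bounds on the Approximation Ratio}\label{sec:lower}
In this section we show that \eqref{eq:upper} is nearly optimal. Throughout, we write $z(a):=\|P^Ta\|^2$. The values of $z$ on an orthonormal basis of $\RR^d$ sum to $p$.

\paragraph{Construction outline.}
By \eqref{eq:pair}, a class $\langle a\rangle$ contributes $z(a)/(1+e^{\tau z(a)})$ to $H_\tau$. We call this its \emph{cost}. The cost is comparable to $z(a)$ when $z(a)=O(1/\tau)$, and it is about $e^{-\tau}$ when $z(a)$ is close to $1$.

Now consider the two classes $\langle(1-\varepsilon)s\pm\varepsilon y\rangle$, where $s$ and $y$ are basis vectors. They penalize any use of the direction $y$, unless the subspace also spends a dimension on $s$. Thus $s$ acts as a switch, and $p$ limits the number of switches that can be turned on.

In the first two constructions, $\tau$ is fixed and each class has at most two points. Formulas \eqref{eq:center} and \eqref{eq:pair} then evaluate $f_\tau$ to any fixed relative accuracy in polynomial time. So it suffices to create a gap in $\max f_\tau$.

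\subsection{An Exponential Lower Bound}

\begin{theorem}\label{thm:np}
There is an absolute constant $c_0$ such that, unless $\mathrm P=\mathrm{NP}$,
\[
\alpha_2^*(\tau)\ge e^\tau\tau^{-c_0}\qquad\text{for every rational }\tau\ge2 .
\]
\end{theorem}
\begin{proof}
Take an instance from Theorem~\ref{thm:lc} with $\sigma=(64\tau)^{-2}$. Set
\[
k=\lceil2\tau\rceil,\quad\varepsilon=\frac1{Rk},\quad N=|E|^k,\quad m=N(1+kR^2),\quad p=m|V|+N,\quad\lambda=\tau .
\]
Note that $2^k\ge1+e^\tau$ and $\varepsilon\le1/(2\tau)$.

\emph{Construction.} Let $J=(e_1,\dots,e_k)$ range over $E^k$. The space $\RR^d$ has the orthonormal basis
\[
x_J,\qquad y_{J,i,\beta}\quad(i\in[k],\ \beta\in[R]^2),\qquad s_{v,\ell,r}\quad(v\in V,\ \ell\in[R],\ r\in[m]).
\]
The vectors $s_{v,\ell,r}$ are the switches. There are exactly $m$ other basis vectors. If $e_i=(v,v')$ and $\beta=(\ell,\ell')$, we call $(v,\ell)$ and $(v',\ell')$ the \emph{ends} of $y_{J,i,\beta}$. There are three kinds of classes.
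\begin{itemize}
\item \emph{Gates.} For each $y=y_{J,i,\beta}$, each end $(v,\ell)$ of $y$ and each $r\in[m]$, take the two pairs $\langle(1-\varepsilon)s_{v,\ell,r}\pm\varepsilon y\rangle$. There are $4mNkR^2$ gates.
\item \emph{Checks.} For each $J$ and $i$, take $m$ copies of $\langle\varepsilon b_{J,i}\rangle$, where $b_{J,i}=x_J-\sum_{\beta\in A_{e_i}}y_{J,i,\beta}$.
\item \emph{Markers.} For each $J$, take $m2^k$ copies of each of the one-point classes $\{x_J/2\}$ and $\{-x_J/2\}$.
\end{itemize}
The instance is rational, and it has polynomial size for fixed $\tau$. All points have norm at most $1/2$, so the strength is at most $\tau$. The gates and checks span $\RR^d$, so the within-class scatter is positive definite.

Put $X=\sum_Jz(x_J)$. The class means sum to zero, and hence $\Gamma=C\sum_cz(\bar x_c)=Cm2^{k-1}X$. By \eqref{eq:split} and Theorem~\ref{thm:shrink},
\[
0\le B_\tau-\Gamma\le\tfrac12CH_0\le\tfrac12C\rho(\tau)H_\tau\le C2^{k-1}H_\tau .
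\]
The rescaled objective $F:=f_\tau/(C2^{k-1})$ therefore satisfies
\begin{equation}\label{eq:F}
mX/H_\tau\le F\le mX/H_\tau+1 .
\end{equation}

\emph{The Yes case.} Let $\ell(\cdot)$ satisfy every edge, and let $\beta(e)$ be the label pair it gives to $e$. Let the range of $P$ be spanned by the $m|V|$ switches $s_{v,\ell(v),r}$ and the $N$ vectors $x_J+\sum_iy_{J,i,\beta(e_i)}$. These $p$ vectors are orthogonal, so $X=N/(k+1)$.

Every check is annihilated. So is every gate whose switch was not chosen, because its vector $y$ was not used either. Each remaining gate has $z\ge(1-\varepsilon)^2\ge1-1/\tau$, and so costs at most $e^{1-\tau}$. Thus $H_\tau\le4mNkR^2e^{1-\tau}$, and
\begin{equation}\label{eq:yes}
\max F\ge\frac{e^{\tau-1}}{4k(k+1)R^2}.
\end{equation}

\emph{The No case.} Let $P$ be arbitrary. We use the identity
\begin{equation}\label{eq:par}
z\big((1-\varepsilon)s+\varepsilon y\big)+z\big((1-\varepsilon)s-\varepsilon y\big)=2(1-\varepsilon)^2z(s)+2\varepsilon^2z(y).
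\end{equation}
The values $z(s)$ of the switches sum to at least $p-m\ge m|V|/2$. By regularity, each switch occurs in $4NkR/|V|$ gates. By \eqref{eq:par} and $(1-\varepsilon)^2\ge1/2$, the values of $z$ on the gates sum to at least $mN$. Hence
\begin{equation}\label{eq:floor}
H_\tau\ge\frac{mN}{1+e^\tau}\ge2^{-k}mN .
\end{equation}

Call a label $(v,\ell)$ \emph{on} if $\sum_rz(s_{v,\ell,r})>m/(2\tau)$, and \emph{off} otherwise. Since $p\le2m|V|$, at most $4\tau|V|$ labels are on. Call an edge $e$ \emph{dead} if every pair in $A_e$ uses a label that is off.

At least half of the edges are dead. To see this, note that at most $|V|/8$ vertices have more than $32\tau$ labels on, and these vertices meet at most $|E|/4$ edges. Give each other vertex a uniformly random label among those that are on, or any label if none is on. Each remaining edge that is not dead is then satisfied with probability at least $(32\tau)^{-2}$. So there are at most $(32\tau)^2\sigma|E|=|E|/4$ such edges.

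Suppose that $J$ contains a dead edge $e_i$. For $\beta\in A_{e_i}$, the vector $y=y_{J,i,\beta}$ has an end $(v,\ell)$ that is off. At least $m/2$ indices $r$ then have $z(s_{v,\ell,r})\le1/\tau$. The corresponding gates have $z\le(\tau^{-1/2}+\varepsilon)^2\le4/\tau$, so each costs at least $z/(1+e^4)\ge z/56$. By \eqref{eq:par}, their total cost is at least $m\varepsilon^2z(y)/56$.

Also $z(\varepsilon b_{J,i})\le\varepsilon^2(R^2+1)\le4/\tau$. So the checks for $(J,i)$ cost at least $m\varepsilon^2z(b_{J,i})/56$ in total. By Cauchy--Schwarz,
\[
z(x_J)\le2R^2\Big(z(b_{J,i})+\sum_{\beta\in A_{e_i}}z(y_{J,i,\beta})\Big).
\]
Different tuples $J$ involve different gates and checks. Hence the tuples that contain a dead edge contribute at most $112R^2\varepsilon^{-2}H_\tau/m$ to $X$. There are at most $2^{-k}N$ other tuples, and by \eqref{eq:floor} they contribute at most $H_\tau/m$. Now \eqref{eq:F} gives
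\begin{equation}\label{eq:no}
\max F\le112R^4k^2+2\le114R^4k^2 .
\end{equation}

The ratio of \eqref{eq:yes} to \eqref{eq:no} is $e^{\tau-1}/(456k^3(k+1)R^6)$. Since $k\le3\tau$, $R\le(64\tau)^{2a}$ and $\tau\ge2$, this exceeds $e^\tau\tau^{-c_0}$ for a suitable absolute constant $c_0$.
\end{proof}

\subsection{The Exact Constant under SSEH}
By \eqref{eq:sandwich}, the WDA maximum never exceeds $\rho(\tau)$ times the LDA maximum. Under SSEH, this largest possible gain cannot be told apart from no gain.

\begin{theorem}\label{thm:sse}
Assume SSEH. Fix a rational $\tau>0$ and $\epsilon\in(0,(\rho(\tau)-1)/2)$. On instances of strength $\tau$ with two points in each class, it is NP-hard to distinguish
\[
\max f_\lambda\ge(\rho(\tau)-\epsilon)\max f_0\qquad\text{from}\qquad\max f_\lambda\le(1+\epsilon)\max f_0 .
\]
\end{theorem}
\begin{proof}
Let $\eta$ be small and let $k$ be a large perfect square, both depending only on $\tau$ and $\epsilon$. Take $\delta$ and a graph from SSEH. We may assume that $q:=\delta|V|$ is an integer and that $q\ge2$.

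\emph{Construction.} Let $d=k|V|$, $p=\delta d$ and $\lambda=\tau$. Index the standard basis of $\RR^d$ as $e_{v,j}$, with $v\in V$ and $j\in[k]$. Choose a uniform vertex $v$, independent uniform neighbors $v_1,\dots,v_k$ of $v$, and independent uniform signs $\sigma_1,\dots,\sigma_k$. Form the unit vector
\[
a=\frac1{\sqrt k}\sum_{j=1}^k\sigma_je_{v_j,j}.
\]
The instance has one class $\langle a\rangle$ for each of these polynomially many, equally likely outcomes. Write $\EE$ for the average over classes and $z=z(a)$. We have $\EE\,aa^T=I/d$. So the within-class scatter is positive definite, and $\EE z=\delta$ for every $P$. In particular $B_0=C(C-1)\delta/4$ and $H_0=C\delta/2$, so $f_0$ is constant.

For independent classes $a$ and $a'$, we have $\EE(a^TPP^Ta')^2=p/d^2=\delta/d$. By \eqref{eq:pair} and $\xi\tanh\xi\le\xi^2$, it follows that $0\le B_0-B_\tau\le\tau C^2\delta/(8d)$. Let $\theta(z)=2/(1+e^{\tau z})$. Then
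\begin{equation}\label{eq:ratios}
1-\frac\tau k\le\frac{B_\tau}{B_0}\le1,\qquad\frac{H_\tau}{H_0}=\frac{\EE\,z\theta(z)}\delta .
\end{equation}
The function $\theta$ has Lipschitz constant $\tau/2$, with $\theta(0)=1$ and $\theta(1)=1/\rho(\tau)$.

\emph{The Yes case.} Let the range of $P$ be spanned by the $e_{v,j}$ with $v\in S$. Given $v$, the mean of $z$ is $(A\one_S)_v$. By Jensen's inequality and Cauchy--Schwarz,
\[
\EE z^2\ge\frac{\|A\one_S\|^2}{|V|}\ge\frac{(\one_S^TA\one_S)^2}{|S|\,|V|}\ge(1-2\eta)\delta .
\]
Thus $\EE\,z(1-z)\le2\eta\delta$. Since $\theta(z)\le\theta(1)+\tau(1-z)/2$, formula \eqref{eq:ratios} gives
\[
\frac{f_\tau(P)}{f_0}\ge\frac{1-\tau/k}{1/\rho(\tau)+\tau\eta}.
\]

\emph{The No case.} Let $\Pi=PP^T$ be arbitrary. Let $\pi_j(v)$ be its diagonal entry at $(v,j)$, and put $\pi=k^{-1}\sum_j\pi_j$. Averaging over the signs gives
\[
\EE z^2=\EE\Big(\frac1k\sum_j\pi_j(v_j)\Big)^2+\frac2{k^2}\,\EE\sum_{i\ne j}\big(\Pi_{(v_i,i),(v_j,j)}\big)^2 .
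\]
The squared entries in a column of $\Pi$ sum to its diagonal entry, and $\EE\sum_j\pi_j(v_j)=k\delta$. So the second term is at most $2\delta/k$. Given $v$, the numbers $\pi_j(v_j)$ are independent and lie in $[0,1]$, and their average has mean $(A\pi)_v$. So the first term is at most $\|A\pi\|^2/|V|+\delta/k$.

Both $\pi$ and $A\pi$ lie in the polytope $\{\xi\in[0,1]^V:\sum_v\xi_v=q\}$, whose vertices are the indicators of the sets of size $q$. By bilinearity, there are two such sets $S,S'$ with
\[
\|A\pi\|^2=\pi^TA(A\pi)\le\one_S^TA\one_{S'}\le\one_U^TA\one_U ,
\]
where $U\supseteq S\cup S'$ has size $2q$. A random $q$-element subset of $U$ contains any two given elements with probability at least $1/6$. The No condition therefore gives $\one_U^TA\one_U\le6\eta q$. Hence $\EE z^2\le(6\eta+3/k)\delta$. Since $\theta(z)\ge1-\tau z/2$, formula \eqref{eq:ratios} gives
\[
\frac{f_\tau(P)}{f_0}\le\frac1{1-\tau(6\eta+3/k)/2}.
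\]
As $\eta\to0$ and $k\to\infty$, the bounds in the two cases tend to $\rho(\tau)$ and $1$.
\end{proof}

\paragraph{Remark:}
In this construction the pooled data have mean zero and covariance $I/(4d)$. After standardizing the pooled features and setting $\lambda=\tau/(4d)$, we obtain the same problem. Thus Theorem~\ref{thm:sse} also holds for standardized, and even whitened, data.

\subsection{Two Classes}
The preceding instances have many small classes. Exponential hardness persists for two classes once the strength is logarithmic in the sample size.

\begin{theorem}\label{thm:two}
Fix $\epsilon\in(0,1/2)$. Let $\tau(n)\ge20\epsilon^{-1}\log n$ be an integer-valued function that is polynomially bounded and computable in time polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $e^{(1/2-\epsilon)\tau(n)}$ on instances with two classes of $n$ points each and strength at most $\tau(n)$.
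\end{theorem}
\begin{proof}
Choose an integer $k\ge4$ with $(1-4/k)/(2+3/k)\ge(1-\epsilon)/2$. Take an instance from Theorem~\ref{thm:ec} with $g=2k^3$.

\emph{Construction.} Use the orthonormal basis $x$, $y_i$, $s_{ij}$, where $i\in[h]$ and $j\in[k^2]$. The first class consists of the $n=1+|U|+h(k^2+1)$ points
\[
0,\qquad s_{ij},\qquad a_i=\frac{y_i}n-\frac1k\sum_js_{ij},\qquad b_u=\frac1n\Big(x-\sum_{i:\,u\in S_i}y_i\Big)\quad(u\in U).
\]
These points affinely span the space. We have $\|b_u\|^2\le1/n\le1/k^2$. The largest squared distance is $\|a_i-s_{ij}\|^2=2+2/k+1/n^2\le2+3/k$. The second class is the translate of the first by $x$. Put $p=h_0k^2+1$, $\tau=\tau(n)$ and $\lambda=\tau/(2+3/k)$.

Let $W$ be the intra-class distance of the projected first class. By \eqref{eq:center}, $2f_\lambda=1+z(x)/W$. Let $M_{rs}$ be the squared distances between its $n$ projected points. Its OT matrix has the form $T_{rs}=w_rw_se^{-\lambda M_{rs}}$, with row sums $1/n$. From $T_{rr}\le1/n$ we get $w_r\le n^{-1/2}$. The row sums then give $w_r\ge n^{-3/2}$. Define
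\[
\Psi:=\sum_{r,s}M_{rs}e^{-\lambda M_{rs}},\qquad\widetilde f:=1+\frac{z(x)}\Psi .
\]
Then $\Psi/n^3\le W\le\Psi/n$, and hence $\widetilde f\le2f_\lambda\le n^3\widetilde f$. The quantity $\widetilde f$ can be evaluated to any fixed relative accuracy in polynomial time.

\emph{The Yes case.} Let the sets indexed by $I$ partition $U$, with $|I|=h_0$. Let the range of $P$ be spanned by $x+\sum_{i\in I}y_i$ and the $s_{ij}$ with $i\in I$. All $b_u$ are annihilated, and so are $a_i$ and $s_{ij}$ for $i\notin I$. The images of the other nonzero points are at distance at least $1$ from each other and from $0$. Thus every nonzero $M_{rs}$ lies in $[1,3]$, and $\Psi\le3n^2e^{-\lambda}$. Since $z(x)=1/(h_0+1)\ge1/n$, we get $\widetilde f\ge e^\lambda/(3n^3)$.

\emph{The No case.} Let $P$ be arbitrary. Call $S_i$ on if $\sum_jz(s_{ij})>1/k$. At most $pk\le2k^3h_0$ sets are on, so some $u\in U$ lies in none of them. Consider the identity
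\[
\frac xn=b_u+\sum_{i:\,u\in S_i}\Big(a_i+\frac1k\sum_js_{ij}\Big).
\]
Every data point on the right has $z\le4/k$. For $a_i$ this follows from $z(k^{-1}\sum_js_{ij})\le\sum_jz(s_{ij})\le1/k$. Pairing these points with the point $0$ in $\Psi$ shows that their values of $z$ sum to at most $e^{4\lambda/k}\Psi$. Cauchy--Schwarz gives $z(x)/n^2\le ne^{4\lambda/k}\Psi$. Hence $\widetilde f\le2n^3e^{4\lambda/k}$.

In the Yes case, an algorithm with ratio $\alpha=e^{(1/2-\epsilon)\tau}$ returns a subspace with $\widetilde f\ge e^\lambda/(3\alpha n^6)$. This exceeds the bound of the No case by the factor
\[
\frac{e^{(1-4/k)\lambda}}{6\alpha n^9}\ge\frac{e^{\epsilon\tau/2}}{6n^9}\ge\frac n6>2 .
\]
So the algorithm would distinguish the two cases.
\end{proof}

\subsection{The Optimal Approximation Ratio}
Combining \eqref{eq:upper} with Theorems~\ref{thm:np} and~\ref{thm:sse} gives the main result.

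\begin{theorem}\label{thm:main}
Suppose that $\mathrm P\ne\mathrm{NP}$, and let $\tau>0$ be rational.
\begin{enumerate}[label=(\alph*)]
\item If $\tau\ge2$, then $e^\tau\tau^{-c_0}\le\alpha^*(\tau)\le12000(\tau+3)^5e^\tau$.
\item If SSEH holds, then $\rho(\tau)\le\alpha^*(\tau)\le\kappa(\tau)\rho(\tau)$. In particular, $\alpha^*(\tau)=1+\tau/2+O(\tau^2)$ as $\tau\to0$.
\item If SSEH holds, then $\alpha_2^*(\tau)=(1+e^\tau)/2$.
\end{enumerate}
All the upper bounds are achieved by LDA.
\end{theorem}

Our reductions are deterministic. The lower bounds therefore extend to randomized algorithms that succeed with probability at least $2/3$, if $\mathrm P\ne\mathrm{NP}$ is replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In particular, they cover WDA-nepv with any initialization and restart rule that runs in polynomial total time.

\section{Conclusion and Future Works}\label{sec:end}

\paragraph{Conclusion.}
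If WDA-nepv is started from LDA and its best iterate is kept, the result is within a factor $\kappa(\tau)\rho(\tau)$ of the global maximum. This needs no monotonicity assumption. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this worst-case guarantee on general instances by more than a polynomial factor in $1+\tau$. If SSEH also holds, no constant-factor improvement on $\rho(\tau)$ is possible for classes of at most two points. A substantially stronger global guarantee must therefore restrict the data or the subspace dimension.

\paragraph{Future works.}
Three questions remain. First, our bounds do not determine the polynomial factor in Theorem~\ref{thm:main}(a). Second, for two classes in the regime of Theorem~\ref{thm:two}, they place the optimal coefficient of $\tau$ in the exponent only between $1/2$ and $1$. Third, they do not rule out better algorithms for fixed $p$, or for a fixed number of classes at fixed strength. The comparison \eqref{eq:sandwich} holds in all these cases and may serve as a starting point.

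\end{document}
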